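\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dc}{\delta_{\mathrm c}}
\newcommand{\shP}{\#\mathrm P}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\setlist[enumerate]{leftmargin=2em}

\title[A Complexity Threshold for the GGM Scale]{A Sharp Complexity Threshold for the Privacy-Feasible Scale of the Generalized Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

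\begin{document}

\begin{abstract}
The generalized Gaussian mechanism adds independent noise with density proportional to \(\exp(-|x/b|^p)\) to each coordinate of a query. Given the vector \(\Delta\) of coordinate sensitivities, let \(b(p)\) be the least scale that yields \((\eps,\delta)\)-differential privacy. We ask at which shapes and privacy levels \(b(p)\) can be computed from \(\Delta\) to \(n\) bits in polynomial time, and we give a complete classification. Let \(\dc(p,\eps)=\frac12-e^\eps\Gamma(1/p,\eps)/(2\Gamma(1/p))\). There is a deterministic polynomial-time algorithm when \(p>2\) and \(\delta\le\dc(p,\eps)\), and at every privacy level when \(p\) is an even integer or \(\infty\). For every other fixed triple \((p,\eps,\delta)\) the problem is \(\shP\)-hard. In particular, calibrating the Laplace mechanism is \(\shP\)-hard at each fixed \((\eps,\delta)\) with \(\delta>0\), and whenever \(\eps\ge0.1\) and \(\delta\le0.1\) the dividing line is exactly \(p=2\). The threshold comes from a sharp dimension-free tail inequality for weighted sums of generalized Gaussian variables. We also prove that the shape-optimized variance is \(\shP\)-hard to compute for large \(\eps\). The hardness concerns high precision only: for every shape we give a deterministic \((1+\eta)\)-approximation in time polynomial in \(1/\eta\) and \(\log(1/\delta)\).
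\end{abstract}
\maketitle

\section{Introduction}

For Gaussian noise, the least scale that gives \((\eps,\delta)\)-differential privacy is the root of one scalar equation, whatever the dimension of the query \citep{BW18}. \citet{ZHZ26} study the corresponding scale \(b(p)\) for generalized Gaussian noise of shape \(p\), and then optimize over \(p\). They show that for \(p\ne2\) no \(\ell_q\)-norm of the sensitivity vector determines the privacy profile, and for vector queries they bracket \(b(p)\) by Monte Carlo sampling. This leaves some basic questions. Is \(b(p)\) intrinsically hard to compute? Which shapes share the tractability of the Gaussian? Since \(\eps\) and \(\delta\) are normally fixed before any query is posed, does the answer depend on their values?

The generalized Gaussian mechanism was introduced by \citet{Liu19}. It was analyzed for counting queries by \citet{GZ21} and for private learning by \citet{Rin25}, and \citet{Vin22} gave the exact one-dimensional condition for symmetric log-concave noise. The closest complexity result is that of \citet{MV16}, who proved that the optimal composition of arbitrary \((\eps_i,\delta_i)\)-private mechanisms is \(\shP\)-complete and gave an approximation scheme. \citet{Bha23} proved \(\shP\)-completeness of the total variation distance between product distributions on the Boolean cube. In both works the divergence is an explicit finite sum over subsets, and its value varies with the input. Here the noise is continuous, the privacy loss has no atoms when \(p>1\), and both \(\eps\) and \(\delta\) are constants.

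On the algorithmic side, \citet{KJH20} and \citet{GLW21} discretize the privacy loss, at a cost polynomial in the inverse mesh size. \citet{ZDW22} invert its characteristic function, \citet{Alg22} move the inversion contour through a saddle point, and \citet{SSW26} use quadrature for high-precision accounting of discrete Gaussian noise. We also start from Fourier inversion. Our algorithms for \(b(p)\) are polynomial in the dimension and in the \emph{number of bits} of precision.

We prove the following.
\begin{enumerate}
\item For each fixed \((p,\eps,\delta)\), computing \(\Delta\mapsto b(p)\) is either in polynomial time or \(\shP\)-hard. Every shape \(p<2\) is hard at every privacy level. A finite shape \(p>2\) that is not an even integer changes from easy to hard across an explicit curve \(\delta=\dc(p,\eps)\) (Theorem~\ref{thm:main}).
\item For \(p\ge2\), the bound \(b(p)\ge\eps^{-1/p}\|\Delta\|_p\) holds in all dimensions if and only if \(\delta\le\dc(p,\eps)\) (Proposition~\ref{prop:critical}). This is the source of the curve.
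\item Every shape admits a deterministic fully polynomial approximation of \(b(p)\) from above (Corollary~\ref{cor:fptas}).
\item For large \(\eps\), the optimal value of the shape-selection problem is \(\shP\)-hard to compute (Corollary~\ref{cor:shape}).
\end{enumerate}

Several tools are classical. We use the exponentially convergent trapezoidal rule \citep{TW14} and endpoint expansions of Fourier integrals \citep{Erd56}. Reading a subset-sum count from the singularities of a continuous quantity goes back to \citet{DF88}. Our tail inequality belongs to the peakedness theory of \citet{Bir48} and \citet{Pro65}; \citet{Yu11} has related comparisons with conjugate exponents for positive variables.

Section~\ref{sec:setup} sets up the problem and states the classification. Section~\ref{sec:easy} gives the algorithms, Section~\ref{sec:hard} the reduction, and Section~\ref{sec:shape} the application to shape selection. The longer proofs are in the appendices, and Table~\ref{tab:notation} lists the notation.

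\begin{table}[ht]
\small
\caption{Main notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
\(\Delta\), \(b(p)=b(p;\Delta)\) & Sensitivity vector and least privacy-feasible scale.\\
\(a=\Delta/b\), \(w_j=a_j^p\) & Normalized shift and its weights.\\
\(H(a)\), \(H[w]\) & Hockey-stick divergence, as a function of the shift or the weights.\\
\(W\), \(w(J)\), \(\lambda_J\) & \(\sum_jw_j\), \(\sum_{j\in J}w_j\), and \(W-2w(J)-\eps\).\\
\(\varphi_w\), \(\Phi\) & Characteristic functions of a coordinate loss and the total loss.\\
\(H_{h,k}[w]\) & Low-frequency part of \(H[w]\).\\
\(\dc(p,\eps)\) & Critical value of \(\delta\).\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup and the Classification}\label{sec:setup}

\subsection{The mechanism and its scale}

Let \(X=(X_1,\dots,X_d)\) have independent coordinates with density \(c_pe^{-|x|^p}\), where \(c_p=1/(2\Gamma(1+1/p))\in[\frac12,1)\). For \(p=\infty\) the coordinates are uniform on \([-1,1]\). Write \(f\) for the density of \(X\) and \(\bar F_p(x)=\PP(X_1>x)\). For \(p<\infty\), the inequality \((x+y)^p\ge x^p+y^p\) gives
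\begin{equation}\label{eq:tail}
\bar F_p(x)\le\tfrac12e^{-x^p},\qquad x\ge0.
\end{equation}
The mechanism releases \(q(D)+bX\). For \(\eps\ge0\) put
\begin{equation}\label{eq:H}
H(a):=\int_{\R^d}\bigl(f(x)-e^\eps f(x+a)\bigr)_+dx
=\sup_U\bigl\{\PP(X\in U)-e^\eps\PP(X-a\in U)\bigr\}.
\end{equation}
Zero coordinates of \(a\) do not affect \(H\). The mechanism is \((\eps,\delta)\)-differentially private for all queries with coordinate sensitivities \(\Delta\in[0,\infty)^d\) exactly when \(H(\Delta/b)\le\delta\) \citep[Lemma~3.5]{ZHZ26}. Thus, for \(0<\delta<1\),
\[
b(p)=b(p;\Delta):=\inf\{b>0:H(\Delta/b)\le\delta\}.
\]

\begin{lemma}[Elementary properties]\label{lem:basic}
Let \(p\in[1,\infty]\).
\begin{enumerate}[label=(\roman*)]
\item \(|H(a)-H(a')|\le\|a-a'\|_1\).
\item \(H\) is nondecreasing along rays from the origin. If \(H(a)=\delta\) and \(0<\eta<1\), then
\[
H((1-\eta)a)\le\delta-\eta\delta(1-\delta),\qquad H((1+\eta)a)\ge\delta+\eta\delta(1-\delta).
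\]
\item \(b(p;\cdot)\) is a norm, invariant under permutations and sign changes, and
\[
\frac{\|\Delta\|_\infty}{2(1+\eps-\log(1-\delta))}\le b(p;\Delta)\le\frac{\|\Delta\|_1}{\delta}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

\subsection{Weights and Fourier inversion}

Let \(p<\infty\) and \(a\in[0,\infty)^d\). We call \(w_j=a_j^p\) the \emph{weights} of \(a\) and write \(H[w]=H(a)\). For \(J\subseteq\{1,\dots,d\}\) set
\[
W=\sum_jw_j,\qquad w(J)=\sum_{j\in J}w_j,\qquad\lambda_J=W-2w(J)-\eps.
\]
A coordinate of weight \(w\) has privacy loss \(L_w(x)=|x+w^{1/p}|^p-|x|^p\). Let
\[
\varphi_w(t)=\E e^{itL_w(X_1)},\qquad\Lambda=\sum_jL_{w_j}(X_j),\qquad\Phi=\prod_j\varphi_{w_j}.
\]
If \(E\) is an independent standard exponential variable, then \(H[w]=\E(1-e^{\eps-\Lambda})_+=\PP(\Lambda-E>\eps)\). For \(h\ge0\) and an integer \(k\ge1\) define
\begin{equation}\label{eq:low}
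H_{h,k}[w]:=\frac12+\frac1\pi\int_0^\infty\Im\left(\frac{e^{-it\eps}\Phi(t)}{1+it}\right)\chi_k(ht)\frac{dt}t,
\qquad\chi_k(u):=1-(1-e^{-u})^k.
\end{equation}
The inversion formula of \citet{GP51}, applied to \(\Lambda-E\), says that \(H_{0,k}[w]=H[w]\). For \(h>0\) the factor \(\chi_k\) removes the frequencies well above \(1/h\).

\subsection{The computational problem}

Fix rational \(\eps\ge0\) and \(\delta\in(0,1)\), and a shape \(p\in[1,\infty]\). If \(p\) is finite, we assume its digits are computable in polynomial time, as they are for rational \(p\). The problem \(\textsc{Scale}(p,\eps,\delta)\) takes a nonzero rational \(\Delta\in[0,\infty)^d\) in binary, with \(d\) arbitrary, and an integer \(n\) in unary. It asks for a rational \(\widehat b\) with
\[
b(p;\Delta)\le\widehat b\le(1+2^{-n})\,b(p;\Delta).
\]
This is the convention of \citet{MV16} for real-valued functions, with the rounding chosen so that \(\widehat b\) is privacy-feasible. Hardness is under polynomial-time Turing reductions. For finite \(p\) define
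\begin{equation}\label{eq:dc}
\dc(p,\eps):=\frac12-e^\eps\bar F_p(\eps^{1/p})=\frac12-\frac{e^\eps\,\Gamma(1/p,\eps)}{2\,\Gamma(1/p)}.
\end{equation}

\begin{theorem}[Complexity of the privacy-feasible scale]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Suppose that \(2<p<\infty\) and \(\delta\le\dc(p,\eps)\), or that \(p\in\{2,4,6,\dots\}\cup\{\infty\}\). Then \(\textsc{Scale}(p,\eps,\delta)\) is solvable in deterministic polynomial time. The running time is also polynomial in the bit lengths of \(\eps\) and \(\delta\).
\item In every other case, \(\textsc{Scale}(p,\eps,\delta)\) is \(\shP\)-hard.
\end{enumerate}
\end{theorem}

\begin{remark}[Meaning and size of the threshold]\label{rem:dc}
The number \(\dc\) equals \(H[\eps]\), the divergence of a single coordinate of weight \(\eps\). Indeed, \(L_\eps\) is nondecreasing with \(L_\eps(0)=\eps\), so \((0,\infty)\) attains the supremum in \eqref{eq:H}. For \(p>1\), it is therefore the value of \(\delta\) at which the crossing point \(z^\star\) in the one-dimensional system of \citet[Theorem~3.2]{ZHZ26} changes sign.

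The function \(\dc\) is nondecreasing in \(p\), by the stochastic ordering of gamma laws. It is nondecreasing in \(\eps\), since \(e^\eps\Gamma(1/p,\eps)=\int_0^\infty(\eps+y)^{1/p-1}e^{-y}dy\). Moreover \(\dc(2,0.1)=0.138\ldots\). So for \(\eps\ge0.1\) and \(\delta\le0.1\), a range containing all the experiments of \citet{ZHZ26}, the problem is polynomial for \(p\ge2\) and \(\shP\)-hard for \(p<2\).
\end{remark}

Below, \(c\) and \(C\) denote positive constants that may change from line to line. They depend on \(p\), and in the hardness proof also on the fixed pair \((\eps,\delta)\).

\section{Fixed-Shape Scale in Polynomial Time}\label{sec:easy}

\subsection{Evaluation of the divergence}

The function \(\varphi_w\) oscillates at the two frequencies \(\pm w\), which are the values of \(L_w\) at the centres of the two densities. Once these are separated, what remains extends boundedly to a sector that does not depend on \(w\).

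\begin{lemma}[Sector decomposition]\label{lem:sector}
Let \(1\le p<\infty\). There are \(\theta\in(0,\pi/4)\) and \(C\) such that, for every \(w>0\),
\[
\varphi_w(t)=e^{itw}\psi_w^+(t)+e^{-itw}\psi_w^-(t),\qquad t\ge0,
\]
where \(\psi_w^\pm\) are holomorphic in \(\mathcal S=\{t\ne0:|\arg t|<\theta\}\) and satisfy there
\[
|\psi_w^\pm(t)|\le C,\qquad|\psi_w^\pm(t)-\psi_w^\pm(0)|\le C(1+w)|t|.
\]
If \(p\) is an even integer, one may take \(\psi_w^-=0\). For rational \(w\), the values \(\psi_w^\pm(0)\) and \(\psi_w^\pm(t)\) can be computed to within \(2^{-n}\) in time polynomial in \(n\), the bit length of \(w\), and \(\bigl|\log|t|\bigr|\).
\end{lemma}
\begin{proof}See Appendix~\ref{app:sector}.\end{proof}

Expanding the product writes \(e^{-it\eps}\Phi(t)\) as a sum of \(2^d\) terms with frequencies \(\lambda_J\). Each term can be integrated quickly after rotating the contour, upwards if \(\lambda_J>0\) and downwards otherwise. The only obstacle is sorting the terms by sign, which is a knapsack problem. The next result lists three situations in which this can be done.

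\begin{proposition}[Evaluation of the divergence]\label{prop:eval}
Let \(1\le p<\infty\), and let \(w\in[0,\infty)^d\) and \(\eps\ge0\) be rational. The following can be computed to within \(2^{-n}\) in time polynomial in \(n\) and the input length:
\begin{enumerate}[label=(\roman*)]
\item \(H[w]\), if \(p\) is an even integer;
\item \(H[w]\), if \(W\le\eps\);
\item \(H_{h,k}[w]\), given a rational \(h\ge0\) and a rational vector \(\widetilde w\) with \(\|w-\widetilde w\|_1\le h\), if the time may also depend polynomially on \(k\) and on the number of distinct subset sums of \(\widetilde w\).
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:eval}.\end{proof}

\subsection{The critical curve}

We now determine when the privacy constraint itself forces \(W\le\eps\).

\begin{lemma}[Tail comparison in the dual norm]\label{lem:peak}
Let \(2\le p<\infty\) and \(q=p/(p-1)\). If \(\|\xi\|_q=1\), then
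\[
\PP(\langle\xi,X\rangle>t)\le\bar F_p(t),\qquad t\ge0.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:peak}.\end{proof}

\begin{proposition}[Dimension-free lower bound on the scale]\label{prop:critical}
Let \(2\le p<\infty\) and \(\eps>0\). The inequality \(b(p;\Delta)\ge\eps^{-1/p}\|\Delta\|_p\) holds for all \(d\) and \(\Delta\) if and only if \(\delta\le\dc(p,\eps)\).
\end{proposition}
\begin{proof}
For nonzero \(a\in[0,\infty)^d\) take \(\xi_j=(a_j/\|a\|_p)^{p-1}\). Then \(\|\xi\|_q=1\) and \(\langle\xi,a\rangle=\|a\|_p\). Using the half-space \(\{\langle\xi,x\rangle>0\}\) in \eqref{eq:H}, Lemma~\ref{lem:peak} gives
\[
H(a)\ge\tfrac12-e^\eps\bar F_p(\|a\|_p).
\]
Hence \(\|a\|_p^p>\eps\) implies \(H(a)>\dc\), which proves sufficiency. If \(\delta>\dc=H[\eps]\), the inequality fails for \(d=1\) by continuity of \(H\).
\end{proof}

\subsection{Upper approximation of the scale}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
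Let \(\eta=2^{-n-3}\). We maintain rationals \(b_-,b_+\) with
\[
(1-\eta)b_-\le b(p)\le(1+\eta)b_+ .
\]
Initial values come from Lemma~\ref{lem:basic}(iii). In the case \(2<p<\infty\), \(\delta\le\dc\), we instead start with \(b_-\in[b_0,(1+\eta)b_0]\), where \(b_0=\eps^{-1/p}\|\Delta\|_p\). Proposition~\ref{prop:critical} allows this.

While \(b_+>(1+\eta)b_-\), evaluate \(H(\Delta/b)\) at the midpoint \(b\) to within \(\eta\delta(1-\delta)/2\). Replace \(b_-\) by \(b\) if the estimate exceeds \(\delta\), and replace \(b_+\) by \(b\) otherwise. Lemma~\ref{lem:basic}(ii) shows that the invariant is preserved. After polynomially many steps the loop ends, and \(\widehat b=(1+\eta)b_+\) is a valid output.

It remains to perform the evaluations. For \(p=\infty\) we have \(H(a)=1-\prod_j(1-a_j/2)_+\). For finite \(p\), round the weights \((\Delta_j/b)^p\) down to rationals. By Lemma~\ref{lem:basic}(i),
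\begin{equation}\label{eq:holder}
|H[w]-H[w']|\le\sum_j|w_j-w_j'|^{1/p},
\end{equation}
so polynomially many bits suffice. For even \(p\) apply Proposition~\ref{prop:eval}(i). Otherwise every tested \(b\) is at least \(b_0\), so \(W\le\eps\) and Proposition~\ref{prop:eval}(ii) applies.
\end{proof}

Rounding and dynamic programming, as in \citet{MV16}, handle all shapes at moderate precision.

\begin{corollary}[Deterministic approximation for every shape]\label{cor:fptas}
Fix \(p\). Given rational \(\Delta,\eps,\delta\) and \(\eta\in(0,1)\), one can compute \(\widehat b\in[b(p),(1+\eta)b(p)]\) in time polynomial in \(1/\eta\) and the input length.
\end{corollary}
\begin{proof}
We may assume \(p<\infty\). Let \(s=\eta\|\Delta\|_\infty/(8d)\). Choose integers \(k_j\) with \(0\le k_j-(\Delta_j/s)^p\le2\), and set \(\widetilde\Delta_j=sk_j^{1/p}\). Then \(0\le\widetilde\Delta_j-\Delta_j\le2s\). A norm invariant under sign changes is monotone in each coordinate, so
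\[
b(p;\Delta)\le b(p;\widetilde\Delta)\le b(p;\Delta)+2sd\,b(p;e_1)\le(1+\eta/4)\,b(p;\Delta).
\]
At any scale \(b\), the weights of \(\widetilde\Delta/b\) are the \(k_j\) times a common factor, which we round to a rational. They have at most \(1+\sum_jk_j\) subset sums, a number polynomial in \(d/\eta\). Now run the bisection for \(\widetilde\Delta\) to relative accuracy \(\eta/4\), using Proposition~\ref{prop:eval}(iii) with \(h=0\).
\end{proof}

\begin{remark}[Comparison with the Monte Carlo certificate]
The empirical Bernstein bound of \citet[Proposition~3.6]{ZHZ26} cannot certify a scale with fewer than \(1/\delta\) samples, and its failure probability is added to \(\delta\). Corollary~\ref{cor:fptas} has no failure probability, and its cost is polynomial in \(\log(1/\delta)\).
\end{remark}

\section{Hardness at Fixed Privacy Parameters}\label{sec:hard}

In this section \(p\) is finite and not an even integer, and either \(p<2\) or \(\delta>\dc(p,\eps)\).

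An oracle for \(\textsc{Scale}(p,\eps,\delta)\) does not evaluate \(H\) at points of our choice. It only locates the level set \(\{H=\delta\}\). We therefore use weights that lie within \(h\) of a vector with few subset sums, so that \(H_{h,k}\) can be computed without the oracle. The oracle moves these weights onto the level set along a path that preserves the small frequencies \(\lambda_J\). There the high-frequency part \(H-H_{h,k}\) equals the computable number \(\delta-H_{h,k}\), and it encodes a subset-sum count.

\subsection{The high-frequency part}

Put \((\beta,\varsigma)=(0,1)\) if \(p=1\), and \((\beta,\varsigma)=(p,-1)\) if \(p>1\).

\begin{lemma}[High-frequency expansion]\label{lem:asym}
Fix \(w_{\max}<\infty\). There are \(\gamma\in(0,1]\), \(C\), and a nonzero \(A\in\R\cup i\R\) such that, for \(0<w\le w_{\max}\) and \(t>0\),
\[
\Bigl|\varphi_w(t)-A\,w^{1/p-p}\,t^{-\beta}\bigl(e^{itw}+\varsigma e^{-w}e^{-itw}\bigr)\Bigr|\le C(1+1/w)^Ct^{-\beta-\gamma}.
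\]
For \(p>1\), \(A=2ic_p\Gamma(p+1)p^{-p-1}\sin(\pi p/2)\).
\end{lemma}
\begin{proof}See Appendix~\ref{app:asym}.\end{proof}

For even \(d\), set \(\nu=\beta d+2\) and \(k=\lceil\beta\rceil d+3\ge\nu+1\), and define
\[
K(x)=\int_0^\infty(1-e^{-u})^ku^{-\nu}\cos(xu)\,du,\qquad\Omega=\prod_jw_j^{1/p-p}.
\]
The function \((1-e^{-u})^ku^{-\nu}\) vanishes at \(0\) and \(\infty\). It is at most \(\min(1,u^{-2})\), and its derivative is at most \(2k\min(1,u^{-2})\) in absolute value. Hence, integrating by parts for the second bound,
\begin{equation}\label{eq:K}
|K(x)|\le\min(2,4k/|x|).
\end{equation}

\begin{proposition}[High-frequency part of the divergence]\label{prop:high}
Let \(d\) be even, \(0<\kappa\le\frac12\), \(w\in[\kappa,w_{\max}]^d\), and \(h>0\). Then
\[
\frac{H[w]-H_{h,k}[w]}{\Omega\,h^{\nu-1}}=-\frac{A^d}\pi\sum_J\varsigma^{|J|}e^{-w(J)}K(\lambda_J/h)+O(\kappa^{-Cd}h^\gamma).
\]
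\end{proposition}
\begin{proof}
For \(t\ge1\), multiply the expansions of Lemma~\ref{lem:asym} and use \(1/(t(1+it))=-it^{-2}+O(t^{-3})\). This gives
\[
\frac{e^{-it\eps}\Phi(t)}{t(1+it)}=-iA^d\Omega\,t^{-\nu}\sum_J\varsigma^{|J|}e^{-w(J)}e^{it\lambda_J}+O(\kappa^{-Cd}t^{-\nu-\gamma}).
\]
For \(t<1\) the same holds, because the left side and the main term both obey the error bound. The number \(A^d\) is real. Take imaginary parts, multiply by \((1-e^{-ht})^k/\pi\), integrate, and substitute \(u=ht\). The error is as stated, since \(\int_0^\infty(1-e^{-u})^ku^{-\nu-\gamma}du\le2\) and \(\Omega\ge c^d\).
\end{proof}

\subsection{A segment crossing the privacy constraint}

The hypothesis that \(p<2\) or \(\delta>\dc\) enters only through the next lemma.

\begin{lemma}[Crossing segment]\label{lem:segment}
There are an integer \(d_0\), a set \(J_0\subseteq\{2,\dots,d_0\}\), and a segment \(w^0(v)\in(0,\infty)^{d_0}\), \(0\le v\le1\), with rational endpoints, such that:
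\begin{enumerate}[label=(\roman*)]
\item \(H[w^0(0)]<\delta<H[w^0(1)]\);
\item at every point of the segment, \(\lambda_J=0\) if and only if \(J=J_0\), or \(\eps=0\) and \(J\) is the complement of \(J_0\).
\end{enumerate}
If \(\delta>\dc\), the segment can be taken in the ray \(\{(\eps+y,y):y>0\}\).
\end{lemma}
\begin{proof}See Appendix~\ref{app:segment}.\end{proof}

The segment depends only on \((p,\eps,\delta)\), so it is a fixed part of the reduction. By compactness, its nonzero frequencies \(\lambda_J\) are bounded away from zero.

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Given positive integers \(s_0,s_1,\dots,s_r\) in binary, it is \(\shP\)-hard to count the sets \(I\subseteq\{1,\dots,r\}\) with \(s(I):=\sum_{j\in I}s_j=s_0\). (This contains the counting partition problem used by \citealp{MV16}.) Appending the item \(s_0+1\) if necessary, assume that \(d=d_0+r\) is even. Assume also \(s_0\le B:=\sum_{j\ge1}s_j\). It suffices to find
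\[
N(l,s)=\#\{I:|I|=l,\ s(I)=s\}
\]
for given integers \(0\le l\le r\) and \(0\le s\le B\).

\smallskip\noindent\emph{Step 1: the weights.}
Let \(\kappa=\kappa_0r^{-\lceil p\rceil}\), where \(\kappa_0\) is a small rational constant. Let \(h\le\kappa\) be a power of \(\frac12\), to be chosen in Step~4. For rational \(x\in[-\frac14,\frac14]\) and \(v\in[0,1]\) define \(w(v)\in\R^d\) by
\[
w(v)=\Bigl(w^0(v)+\omega e_1;\ \kappa+\frac{hs_1}{4B},\dots,\kappa+\frac{hs_r}{4B}\Bigr),
\qquad\omega=hx-\kappa(r-2l)-\frac{h(B-2s)}{4B}.
\]
Both \(|\omega|\) and the sum of the last \(r\) weights are at most \(2\kappa_0\). By \eqref{eq:holder}, \(|H[w(v)]-H[w^0(v)]|\le2(2\kappa_0)^{1/p}\). So, for small \(\kappa_0\), all weights lie in \([\kappa,w_{\max}]\) with \(w_{\max}\) constant, \(W=O(1)\), and
\[
H[w(0)]<\delta<H[w(1)].
\]

Write a subset of the \(d\) coordinates as \(J=(J',I)\), with \(J'\) in the first block and \(I\) in the second. If \(J'=J_0\), then, for every \(v\),
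\begin{equation}\label{eq:lambda}
\lambda_J=2\kappa(l-|I|)+h\Bigl(x+\frac{s-s(I)}{2B}\Bigr).
\end{equation}
Call \(J\) \emph{resonant} if \(J'=J_0\) and \(|I|=l\). If \(\eps=0\), call the complements of these sets resonant too; complementation then negates \(\lambda_J\) and preserves the parity of \(|J|\). Resonant sets have \(|\lambda_J|\le h\). For small \(\kappa_0\), all other sets have \(|\lambda_J|\ge\kappa\), by \eqref{eq:lambda} and Lemma~\ref{lem:segment}(ii).

\smallskip\noindent\emph{Step 2: reaching the level set.}
Given \(v\) and a tolerance \(\eta\), choose a rational \(\Delta\) within \(\eta\) of \((w_j(v)^{1/p})_j\) in \(\ell_1\). Note that \(\|\Delta\|_1=O(1)\). Ask the oracle for \(\widehat b\) with relative accuracy \(\eta\). If \(\widehat b\le1\), then \(H(\Delta)\le\delta\), so \(H[w(v)]\le\delta+\eta\). If \(\widehat b>1\), then \(H((1+\eta)\Delta)>\delta\), so \(H[w(v)]\ge\delta-C\eta\). By \eqref{eq:holder}, bisection in \(v\) therefore finds a rational \(v\) with
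\[
|H[w(v)]-\delta|\le h^\nu
\]
in time polynomial in the input length and \(\log(1/h)\). Fix this \(v\), which may depend on \(x\), and put \(w=w(v)\).

\smallskip\noindent\emph{Step 3: removing the low frequencies.}
Replace the last \(r\) weights by \(\kappa\) to obtain \(\widetilde w\). Then \(\|w-\widetilde w\|_1=h/4\), and \(\widetilde w\) has at most \(2^{d_0}(r+1)\) subset sums. By Proposition~\ref{prop:eval}(iii) we can compute, to within \(h\),
\[
Y_{l,s}(x):=e^{(W-\eps)/2}\,\frac{\delta-H_{h,k}[w]}{\Omega\,h^{\nu-1}}.
\]
Apply Proposition~\ref{prop:high}. For each nonresonant set, \(|K(\lambda_J/h)|\le4kh/\kappa\) by \eqref{eq:K}. For each resonant set, \(e^{(W-\eps)/2}e^{-w(J)}=e^{\lambda_J/2}=1+O(h)\). Since \(K\) is even,
\begin{equation}\label{eq:Y}
Y_{l,s}(x)=\mu_l\sum_{|I|=l}K\Bigl(x+\frac{s-s(I)}{2B}\Bigr)+O(\kappa^{-Cd}h^\gamma).
\end{equation}
Here \(\mu_l=-\varsigma^{|J_0|+l}A^d/\pi\) if \(\eps>0\), and \(\mu_l\) is twice this if \(\eps=0\). In particular the main term does not depend on \(v\).

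\smallskip\noindent\emph{Step 4: isolating the count.}
For \(0<\rho\le1/(4k)\), let
\[
\nabla G(x)=\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}G(x+j\rho).
\]
Since \(\sum_j(-1)^j\binom{2k}{k+j}e^{iju}=(2-2\cos u)^k\),
\[
\nabla K(x)=\rho^{\nu-1}\int_0^\infty m_\rho(u)\cos(xu/\rho)\,du,
\qquad m_\rho(u)=(1-e^{-u/\rho})^k\,\frac{(2-2\cos u)^k}{u^\nu}.
\]
The function \(m_\rho\) is nonnegative and at least \(3^{-\nu}\) on \([2,3]\), so \(\nabla K(0)\ge3^{-\nu}\rho^{\nu-1}\). Its first factor is monotone with values in \([0,1]\). Its second factor vanishes at \(0\) and \(\infty\) and has derivative bounded by \(C^d\min(1,u^{-2})\). Thus \(m_\rho\) has total variation at most \(C^d\), and integration by parts gives
\[
|\nabla K(x)|\le C^d\,\frac\rho{|x|}\,\nabla K(0).
\]
If \(s(I)\ne s\), then \(|s-s(I)|/(2B)\ge1/(2B)\). Taking \(\rho=2^{-C_1d}/B\), with \(C_1\) a large integer, therefore gives
\[
\biggl|\sum_{|I|=l}\nabla K\Bigl(\frac{s-s(I)}{2B}\Bigr)-N(l,s)\nabla K(0)\biggr|\le\frac{\nabla K(0)}{10}.
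\]
Finally choose \(h\) so that \(4^k\) times the error in \eqref{eq:Y} is at most \(2^{-r}|\mu_0|\nabla K(0)/100\). Since \(\kappa\) and \(\rho\) do not depend on \(h\), this is possible with \(\log(1/h)\) polynomial in \(r\) and \(\log B\).

We have \(N(0,0)=1\), \(N(l,s)\le2^r\), and \(|\mu_l|=|\mu_0|\). It follows that \(N(l,s)\) is the integer nearest to
\[
|\nabla Y_{l,s}(0)|\big/|\nabla Y_{0,0}(0)|.
\]
This ratio requires \(2(2k+1)\) runs of Steps~1--3, so the reduction takes polynomial time.
\end{proof}

\begin{remark}[Verifying privacy]
The oracle is used only to compare \(H(\Delta)\) with \(\delta\). In the cases of Theorem~\ref{thm:main}(ii), it is thus already \(\shP\)-hard to decide whether the mechanism with scale \(1\) is \((\eps,\delta)\)-differentially private for a given rational sensitivity vector.
\end{remark}

\section{Consequences for Shape Selection}\label{sec:shape}

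Fix an integer \(m\ge1\) and let \(M_m(p)=\E|X_1|^m\). The shape-selection problem of \citet{ZHZ26} has optimal value
\[
V_m(\Delta)=\inf_{p\in[1,\infty]}M_m(p)\,b(p;\Delta)^m .
\]
For \(m=2\) this is the least achievable variance in the family. Hardness for a fixed shape does not by itself imply hardness of \(V_m\), since another shape might be optimal on the hard instances. The next result excludes this for large \(\eps\).

\begin{proposition}[Exact optimality of the Laplace shape]\label{prop:laplace}
There is \(\eps_m\ge1\), depending only on \(m\), such that \(p=1\) attains \(V_m(\Delta)\) whenever \(\eps\ge\eps_m\), \(0<\delta<1\), and \(0<\|\Delta\|_1\le3\|\Delta\|_\infty\).
\end{proposition}
\begin{proof}See Appendix~\ref{app:laplace}.\end{proof}

\begin{corollary}[Hardness of the optimal value]\label{cor:shape}
For each fixed rational \(\eps\ge\eps_m\) and \(\delta\in(0,1)\), computing \(V_m(\Delta)\) to relative accuracy \(2^{-n}\) is \(\shP\)-hard.
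\end{corollary}
\begin{proof}
Since \(\dc(1,\eps)=0\), the reduction for \(p=1\) can use a segment in the ray \(\{(\eps+y,y)\}\). Its weights are rational and equal the shifts, so we can query \(\Delta=w(v)\) exactly. For small \(\kappa_0\) these vectors satisfy \(\|\Delta\|_1\le2\|\Delta\|_\infty+2\kappa_0\le3\|\Delta\|_\infty\). On them, \(b(1;\Delta)=(V_m(\Delta)/m!)^{1/m}\).
\end{proof}

\section{Conclusion}

The complexity of the privacy-feasible scale is governed by the signed sums \(\sum_j\pm(\Delta_j/b)^p\). Unless \(p\) is an even integer, they appear as frequencies of the privacy loss, and the problem is hard when they can cluster around \(\eps\) on the level set of the privacy constraint. For \(p<2\) this is possible at every privacy level. For \(p>2\) it is possible exactly when \(\delta>\dc(p,\eps)\).

The lower bounds apply to exponentially small tolerances and do not prevent calibration to a few digits. We have not implemented the algorithms or optimized their exponents. The complexity of the optimal value for small \(\eps\), and that of the optimal shape itself, remain open.

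\begin{thebibliography}{99}
\bibitem[Alghamdi et al.(2022)]{Alg22} W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut, L. Sankar, and F. Wei. The saddle-point accountant for differential privacy. arXiv:2208.09595, 2022.
\bibitem[Balle and Wang(2018)]{BW18} B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. In \emph{ICML}, 2018.
\bibitem[Bhatia(1997)]{Bha97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[Bhattacharyya et al.(2023)]{Bha23} A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. On approximating total variation distance. In \emph{IJCAI}, 2023.
\bibitem[Birnbaum(1948)]{Bir48} Z. W. Birnbaum. On random variables with comparable peakedness. \emph{Ann. Math. Statist.}, 19:76--81, 1948.
\bibitem[Dong et al.(2022)]{DRS22} J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. Ser. B}, 84:3--37, 2022.
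\bibitem[Dyer and Frieze(1988)]{DF88} M. E. Dyer and A. M. Frieze. On the complexity of computing the volume of a polyhedron. \emph{SIAM J. Comput.}, 17:967--974, 1988.
\bibitem[Erd\'elyi(1956)]{Erd56} A. Erd\'elyi. \emph{Asymptotic Expansions}. Dover, 1956.
\bibitem[Ganesh and Zhao(2021)]{GZ21} A. Ganesh and J. Zhao. Privately answering counting queries with generalized Gaussian mechanisms. In \emph{FORC}, 2021.
\bibitem[Gil-Pelaez(1951)]{GP51} J. Gil-Pelaez. Note on the inversion theorem. \emph{Biometrika}, 38:481--482, 1951.
\bibitem[Gopi et al.(2021)]{GLW21} S. Gopi, Y. T. Lee, and L. Wutschitz. Numerical composition of differential privacy. In \emph{NeurIPS}, 2021.
\bibitem[Koskela et al.(2020)]{KJH20} A. Koskela, J. J\"alk\"o, and A. Honkela. Computing tight differential privacy guarantees using FFT. In \emph{AISTATS}, 2020.
\bibitem[Liu(2019)]{Liu19} F. Liu. Generalized Gaussian mechanism for differential privacy. \emph{IEEE Trans. Knowl. Data Eng.}, 31:747--756, 2019.
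\bibitem[Murtagh and Vadhan(2016)]{MV16} J. Murtagh and S. Vadhan. The complexity of computing the optimal composition of differential privacy. In \emph{TCC}, 2016.
\bibitem[Pr\'ekopa(1973)]{Pre73} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
\bibitem[Proschan(1965)]{Pro65} F. Proschan. Peakedness of distributions of convex combinations. \emph{Ann. Math. Statist.}, 36:1703--1706, 1965.
\bibitem[Rinberg et al.(2025)]{Rin25} R. Rinberg, I. Shumailov, V. Singhal, R. Cummings, and N. Papernot. Beyond Laplace and Gaussian: exploring the generalized Gaussian mechanism for private machine learning. arXiv:2506.12553, 2025.
\bibitem[Su et al.(2026)]{SSW26} B. Su, W. Su, and C. Wang. A sieve-accelerated quadrature method for exact privacy accounting in the 2020 U.S. Decennial Census. arXiv:2606.29835, 2026.
\bibitem[Trefethen and Weideman(2014)]{TW14} L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Rev.}, 56:385--458, 2014.
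\bibitem[Vinterbo(2022)]{Vin22} S. A. Vinterbo. Differential privacy for symmetric log-concave mechanisms. In \emph{AISTATS}, 2022.
\bibitem[Yu(2011)]{Yu11} Y. Yu. Some stochastic inequalities for weighted sums. \emph{Bernoulli}, 17:1044--1053, 2011.
\bibitem[Zhang et al.(2026)]{ZHZ26} X. Zhang, M. Ould Haye, and Y. Q. Zhao. Scale analysis and shape selection for the generalized Gaussian mechanism under approximate differential privacy. arXiv:2608.31138, 2026.
\bibitem[Zhu et al.(2022)]{ZDW22} Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. In \emph{AISTATS}, 2022.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:setup}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Since \(H(a)=\int(f(x-a)-e^\eps f(x))_+dx\), the difference \(|H(a)-H(a')|\) is at most the total variation distance between \(X+a\) and \(X+a'\). Changing one coordinate at a time bounds this by \(c_p\|a-a'\|_1\).

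(ii) We have \(1-H(a)=\int\min\{f(x),e^\eps f(x+a)\}\,dx\). The integrand is log-concave in \((x,a)\), and marginals of log-concave functions are log-concave \citep{Pre73}. So \(1-H\) is log-concave, with maximum \(1\) at the origin. This gives monotonicity along rays. If \(H(a)=\delta\), it also gives
\[
1-H((1-\eta)a)\ge(1-\delta)^{1-\eta},\qquad1-H((1+\eta)a)\le(1-\delta)^{1+\eta}.
\]
Both claims follow from \((1-\delta)^\eta\le1-\eta\delta\le1/(1+\eta\delta)\).

(iii) The upper bound follows from (i). For the lower bound, suppose \(a_j\ge2(1+\eps-\log(1-\delta))\) for some \(j\). Use the set \(\{x_j>-a_j/2\}\) in \eqref{eq:H}. By \eqref{eq:tail}, or trivially if \(p=\infty\),
\[
1-H(a)\le(1+e^\eps)\bar F_p(a_j/2)\le e^{\eps-a_j/2}<1-\delta.
\]
Thus \(\{H\le\delta\}\) is a bounded convex neighbourhood of the origin. It is invariant under permutations and sign changes, and \(b(p;\cdot)\) is its gauge.
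\end{proof}

\section{Proofs for Section~\ref{sec:easy}}

\subsection{A quadrature bound}

Suppose \(G\) is holomorphic for \(|\arg v|<\alpha\) and satisfies \(|G(v)|\le M\min(|v|,1/|v|)\) there. Then, for \(\tau>0\) and any integer \(N\ge1\),
\begin{equation}\label{eq:quad}
\biggl|\int_0^\infty G(v)\frac{dv}v-\tau\sum_{|j|\le N}G(e^{j\tau})\biggr|\le\frac{4M}{e^{2\pi\alpha/\tau}-1}+2Me^{-N\tau}.
\end{equation}
Indeed, \(u\mapsto G(e^u)\) is holomorphic in the strip \(|\Im u|<\alpha\), tends to zero uniformly at its ends, and has absolute integral at most \(2M\) on each horizontal line. Under these conditions the first term bounds the error of the infinite trapezoidal sum \citep[Theorem~5.1]{TW14}. The second term bounds the omitted nodes. For fixed \(\alpha\), accuracy \(2^{-n}\) therefore needs \(O((n+\log M)^2)\) nodes, all with logarithm \(O(n+\log M)\) in absolute value.

Every exponential in the integrands below has an exponent with nonpositive real part and, at the nodes, modulus at most \(2^{\mathrm{poly}}\). It can thus be evaluated to absolute accuracy \(2^{-n}\) with polynomially many bits of working precision.

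\subsection{Proof of Lemma~\ref{lem:sector}}\label{app:sector}

For \(p=1\), direct integration gives the decomposition with
\begin{equation}\label{eq:lap}
\psi_w^+(t)=\frac{1+it}{1+2it},\qquad\psi_w^-(t)=\frac{it\,e^{-w}}{1+2it},
\end{equation}
and all claims follow. Let \(p>1\), \(a=w^{1/p}\), and \(\ell(y)=|y+1|^p-|y|^p\). Rescaling gives
\begin{equation}\label{eq:scaled}
\varphi_w(t)=c_pa\int_\R e^{-w|y|^p+itw\ell(y)}dy.
\end{equation}

\emph{Choice of angles.} With principal powers, define in the right half-plane
\[
R_1(z)=(1+z)^p-z^p-1,\qquad R_2(z)=1+z^p-(1-z)^p.
\]
We restrict \(R_2\) to \(|z|\le\frac34\) unless \(p\) is even. Let \(R\) be either function. On the positive axis, \(R>0\) and \(R'>0\). Uniformly for \(|\arg z|\le\pi/4\), the ratio \(zR'(z)/R(z)\) tends to \(1\) as \(z\to0\), and to \(p-1\) as \(z\to\infty\) when the domain is unbounded. By compactness there is a thin sector around the positive axis in which \(R\ne0\) and \(c'\le\Re(zR'/R)\le C'\), with \(c'>0\). This real part is the derivative of \(\arg R(z)\) with respect to \(\arg z\). Hence \(\arg R(z)/\arg z\in[c',C']\) in that sector.

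Choose a small rational \(\alpha>0\) such that this sector contains \(|\arg z|\le3\alpha\) and \(3C'\alpha\le\pi/2\). Choose a rational \(\theta\in(0,\min(c'\alpha,\pi/4))\). Then
\begin{equation}\label{eq:phase}
|e^{\pm itwR(z)}|\le1\qquad\text{if }t\in\mathcal S\text{ and }\alpha\le\pm\arg z\le3\alpha.
\end{equation}
For real \(t\ge0\) the same holds on \(0\le\pm\arg z\le3\alpha\). Put \(\zeta=\frac12(1+i\tan2\alpha)\). If \(\alpha\) is small enough, then \(|\zeta|\le\frac34\), and for \(|\arg z|\le3\alpha\),
\begin{equation}\label{eq:amp}
\Re z^p\ge c|z|^p,\qquad\Re(1+z)^p\ge c|z|^p,\qquad\Re(1-z)^p\ge c|z|^p\ \text{ if }|z|\le|\zeta|.
\end{equation}

\emph{The decomposition.} Split \eqref{eq:scaled} at \(0\) and \(-1\), and take \(t\ge0\).
\begin{itemize}
\item For \(y=z>0\) we have \(\ell=1+R_1(z)\). Rotate to \(\arg z=2\alpha\).
\item For \(y=-1-z<-1\) we have \(\ell=-1-R_1(z)\). Rotate to \(\arg z=-2\alpha\).
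\item For \(y=-z\in(-1,0)\) we have \(\ell=1-R_2(z)=R_2(1-z)-1\). Replace \([0,1]\) by the two segments through \(\bar\zeta=1-\zeta\), and substitute \(z\mapsto1-z\) on the second.
\end{itemize}
Cauchy's theorem applies by \eqref{eq:phase} and \eqref{eq:amp}. It gives the decomposition with
\begin{align*}
\psi_w^+(t)&=c_pa\int_0^{e^{2i\alpha}\infty}e^{-wz^p+itwR_1(z)}dz+c_pa\int_0^{\bar\zeta}e^{-wz^p-itwR_2(z)}dz,\\
\psi_w^-(t)&=c_pa\int_0^{e^{-2i\alpha}\infty}e^{-w(1+z)^p-itwR_1(z)}dz+c_pa\int_0^\zeta e^{-w(1-z)^p+itwR_2(z)}dz.
\end{align*}
If \(p\) is even, \(\ell(-z)=1-R_2(z)\) holds for all \(z>0\). We then do not split at \(-1\), replace \(\bar\zeta\) by \(e^{-2i\alpha}\infty\), and take \(\psi_w^-=0\).

\emph{Bounds.} For \(t\in\mathcal S\cup\{0\}\), each integrand is at most \(e^{-cw|z|^p}\) in modulus. This gives holomorphy and \(|\psi_w^\pm|\le C\). The estimate at \(t=0\) follows from \(|R(z)|\le C(1+|z|^p)\) and the inequality \(|e^{iu}-1|\le|u|\) for \(\Im u\ge0\).

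\emph{Computation.} Parametrize the rays by \(z=e^{\pm2i\alpha}v\), and the segments by \(z=\zeta v/(1+v)\) and \(z=\bar\zeta v/(1+v)\), with \(v>0\). If \(|\arg v|<\alpha\), then \(v/(1+v)\) has modulus at most \(1\) and argument in \((-\alpha,\alpha)\). So \eqref{eq:phase} and \eqref{eq:amp} remain valid for such \(v\). Each integral thus has the form required in \eqref{eq:quad}, with \(M=C\max(a,1/a)\). The constant \(c_p\) is computed in the same way.\qed

\subsection{Proof of Proposition~\ref{prop:eval}}\label{app:eval}

Discard zero weights. In cases (i) and (ii), take \(h=0\) and \(k=1\). Define
\[
\Psi_J=\prod_{j\notin J}\psi_{w_j}^+\prod_{j\in J}\psi_{w_j}^-,\qquad
G_J(t)=\frac{e^{it\lambda_J}\chi_k(ht)\Psi_J(t)}{1+it}-\frac{\Psi_J(0)}{1+t}.
\]
Since \(\sum_J\Psi_J(0)=\Phi(0)=1\) is real, \eqref{eq:low} becomes
\[
H_{h,k}[w]=\frac12+\frac1\pi\Im\sum_J\int_0^\infty G_J(t)\frac{dt}t.
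\]
In \(\mathcal S\) we have \(|\chi_k(ht)|\le2^ke^{-h\Re t}\) and \(|\Im t|\le\Re t\). Hence \(|e^{it\lambda_J}\chi_k(ht)|\le2^k\) on the upper half of \(\mathcal S\) if \(\lambda_J\ge-h\), and on the lower half if \(\lambda_J\le h\). Call such a half \emph{admissible} for \(J\). On an admissible half, Lemma~\ref{lem:sector} and the bound \(|1+it|\ge\max(1,|t|)/\sqrt2\) give
\[
|G_J(t)|\le M\min(|t|,1/|t|),\qquad M=C^{d+k}(1+W+\eps+h).
\]
Assign an admissible half to each \(J\), rotate the integral to its bisector \(\arg t=\pm\theta/2\), and apply \eqref{eq:quad} with accuracy \(2^{-n-d-1}\). There are polynomially many nodes, and they depend only on the half. It remains to compute, at each node \(t\), the sum of \(G_J(t)\) over the sets assigned to that half.

(i) Only \(J=\varnothing\) contributes.

(ii) All \(\lambda_J\le0\), so every set can be assigned to the lower half. The sum factorizes:
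\[
\sum_JG_J(t)=\frac{e^{it(W-\eps)}}{1+it}\prod_j\bigl(\psi_{w_j}^+(t)+e^{-2itw_j}\psi_{w_j}^-(t)\bigr)-\frac1{1+t}.
\]
All exponentials here have modulus at most \(1\).

(iii) Define \(\widetilde\lambda_J\) from \(\widetilde w\), so that \(|\lambda_J-\widetilde\lambda_J|\le h\). Assign \(J\) to the upper half if \(\widetilde\lambda_J>0\), and to the lower half otherwise. Put \(y=w-\widetilde w\) and \(u_j^\pm=e^{\pm ity_j-t|y_j|}\psi_{w_j}^\pm(t)\). Then \(|u_j^\pm|\le C\) and
\[
e^{it\lambda_J}\chi_k(ht)\Psi_J(t)=e^{it\widetilde\lambda_J}\cdot e^{t\|y\|_1}\chi_k(ht)\cdot\prod_{j\notin J}u_j^+\prod_{j\in J}u_j^-.
\]
The first factor has modulus at most \(1\) and depends only on \(\widetilde w(J)\). The second is a binomial sum of \(k\) exponentials of modulus at most \(1\). For every value of \(\widetilde w(J)\), the sum of the last factor over the sets with that value is found by dynamic programming, adding one coordinate at a time. Each intermediate state is a subset sum of \(\widetilde w\), and errors grow by a factor of at most \(C^d\). The same recursion at \(t=0\) sums the terms \(\Psi_J(0)\).\qed

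\subsection{Proof of Lemma~\ref{lem:peak}}\label{app:peak}

By symmetry, assume \(\xi_j\ge0\). If \(Z\) has an even log-concave density, then \(u\mapsto\PP(|u+Z|>t)\) is a nondecreasing function of \(|u|\). Adding an independent copy of \(Z\) therefore preserves stochastic ordering of absolute values \citep{Bir48}. So, if the lemma holds for \(d=2\), replacing \((\xi_1,\xi_2)\) by \((\|(\xi_1,\xi_2)\|_q,0)\) can only increase the tail of \(\langle\xi,X\rangle\). Repeating this proves the general case.

Let \(d=2\). The law of \(X\) is a mixture of uniform laws on dilates of \(\mathcal B=\{\|x\|_p\le1\}\). Put \(\xi(s)=(s^{1/q},(1-s)^{1/q})\). The maximum of \(\langle\xi(s),x\rangle\) on \(\mathcal B\) is \(1\). Hence it suffices to show, for \(0<t<1\), that the area of the cap
\[
\{x\in\mathcal B:\langle\xi(s),x\rangle>t\}
\]
is nondecreasing in \(s\in[\frac12,1]\).

Let \(\frac12<s<1\), and let \(y\) be the midpoint of the chord bounding the cap. At a point \(x\) of the chord, the outward normal velocity is \(\langle\xi'(s),x\rangle/\|\xi\|_2\). The derivative of the area is therefore a positive multiple of
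\begin{equation}\label{eq:cap}
q\langle\xi'(s),y\rangle=y_1\xi_1^{1-q}-y_2\xi_2^{1-q}.
\end{equation}
Write the endpoints of the chord as \(y\pm(v_1,-v_2)\). Then \(\xi_1v_1=\xi_2v_2\), so \(0<v_1<v_2\). Both endpoints have norm \(1\), which gives
\[
D(y_1,v_1)=D(y_2,v_2),\qquad D(y,v):=|y+v|^p-|y-v|^p.
\]
For \(v>0\), \(D(y,v)\) has the sign of \(y\). Since \(\langle\xi,y\rangle=t>0\), both \(y_1\) and \(y_2\) are positive. Since \(D\) is strictly increasing in each positive argument, \(y_1>y_2\). In particular \(v_1/y_1<v_2/y_2\).

By homogeneity, \(D(y,v)=y^{p-1}v\,G(v/y)\) with \(G(u)=D(1,u)/u\). For \(p\ge2\) the function \(D(1,\cdot)\) is convex on \([0,\infty)\), because \((1+u)^{p-2}\ge|1-u|^{p-2}\). It vanishes at \(0\), so \(G\) is nondecreasing. We conclude that \(y_1^{p-1}v_1\ge y_2^{p-1}v_2\), that is,
\[
y_1^{p-1}/\xi_1\ge y_2^{p-1}/\xi_2.
\]
Raising this to the power \(1/(p-1)=q-1\) shows that \eqref{eq:cap} is nonnegative.\qed

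\section{Proofs for Section~\ref{sec:hard}}

\subsection{Proof of Lemma~\ref{lem:asym}}\label{app:asym}

For \(p=1\), use \eqref{eq:lap}, with \(A=\frac12\) and \(\gamma=1\). Let \(p>1\), \(\gamma=\min(1,p-1)\), and \(T=tw\). The claim is immediate for bounded \(T\), because \(|\varphi_w|\le1\). So let \(T\) be large.

Fix \(\vartheta\) with \(\max(\frac12,\frac1p)<\vartheta<1\). Let \(\chi\) be a smooth even function that equals \(1\) on \([-1,1]\) and is supported in \([-2,2]\). Split the integral in \eqref{eq:scaled} using \(\chi(T^\vartheta y)\), \(\chi(T^\vartheta(y+1))\), and the remaining cutoff.

\emph{Away from \(0\) and \(-1\).} The derivative \(\ell'\) is continuous and positive, and \(\ell'(y)\ge c(1+|y|)^{-1}\). At distance at least \(T^{-\vartheta}\) from \(\{0,-1\}\), the \(j\)-th derivatives of \(1/\ell'\), of \(w|y|^p\), and of the cutoff are bounded by \(C_jT^{\vartheta j}(1+|y|)^{C_j}\). After \(N\) integrations by parts, this piece is at most
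\[
C_NT^{-N(1-\vartheta)}\int_\R(1+|y|)^{C_N}e^{-w|y|^p}dy\le C(1+1/w)^CT^{-p-1},
\]
provided \(N\) is a large constant.

\emph{A model integral.} For \(s\ge0\), \(R\ge1\), and every \(N\),
\begin{equation}\label{eq:model}
\int_0^\infty\chi(x/R)\,x^se^{\pm ix}dx=\Gamma(s+1)e^{\pm i\pi(s+1)/2}+O_{s,N}(R^{-N}).
\end{equation}
To see this, insert a factor \(e^{-\eta x}\). Without the cutoff, the integral equals \(\Gamma(s+1)(\eta\mp i)^{-s-1}\). The part containing \(1-\chi(x/R)\) is \(O(R^{-N})\) uniformly in \(\eta\), by repeated integration by parts. Now let \(\eta\downarrow0\).

\emph{Near \(0\).} For \(|y|\le2T^{-\vartheta}\) the integrand is \(e^{iT}e^{ipTy}e^Z\), where
\[
Z=i(Ty^2)\,\frac{(1+y)^p-1-py}{y^2}-i(T|y|^p)-w|y|^p .
\]
Thus \(e^Z\) is an analytic function of the four quantities \(y\), \(Ty^2\), \(|y|^p\), and \(T|y|^p\), uniformly for \(w\le w_{\max}\). Each of them is \(O(T^{-c})\). Up to an error \(O(T^{-p-1})\), we may replace \(e^Z\) by a finite combination, with bounded coefficients, of monomials
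\[
y^{j_1}(Ty^2)^{j_2}|y|^{pk_1}(T|y|^p)^{k_2}.
\]
Apply \eqref{eq:model} on both half-lines, with \(x=pT|y|\) and \(R=pT^{1-\vartheta}\). If \(k_1=k_2=0\), the two main terms cancel and the contribution is \(O(T^{-p-1})\). Any other monomial contributes
\[
O\bigl(T^{-1-j_1-j_2-pk_1-(p-1)k_2}\bigr).
\]
This is \(O(T^{-p-\gamma})\) for every term except \(-iT|y|^p\). That term contributes
\[
e^{iT}(-iT)\cdot2\Gamma(p+1)\cos\frac{\pi(p+1)}2\,(pT)^{-p-1}=\frac A{c_p}\,T^{-p}e^{iT}.
\]

\emph{Near \(-1\).} Substitute \(y=-1-v\), so that \(\ell(y)=-\ell(v)\). The integrand becomes \(e^{-w}e^{-iT}e^{-ipTv}e^{Z'}\), where
\[
Z'=-iT\bigl((1+v)^p-1-pv\bigr)+iT|v|^p-w\bigl((1+v)^p-1\bigr).
\]
The same expansion applies, and its leading term is \(-(A/c_p)T^{-p}e^{-w}e^{-iT}\). Add the three pieces, multiply by \(c_pw^{1/p}\), and put \(T=tw\). The constant \(A\) is nonzero because \(p\) is not an even integer.\qed

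\subsection{Proof of Lemma~\ref{lem:segment}}\label{app:segment}

In each case we give a convex set of positive weights on which (ii) holds and rational points are dense. We then show that \(H-\delta\) takes both signs on its closure. By continuity of \(H\), this suffices. Recall from Remark~\ref{rem:dc} that \(H[\eps]=\dc\).

\smallskip\noindent\emph{Case \(\delta>\dc\).}
Take \(w=(\eps+y,y)\), \(y>0\), and \(J_0=\{2\}\). The sets \(\varnothing,\{2\},\{1\},\{1,2\}\) have frequencies
\[
2y,\qquad0,\qquad-2\eps,\qquad-2\eps-2y,
\]
so (ii) holds. As \(y\downarrow0\), \(H\to\dc<\delta\). For large \(y\), \(H>\delta\) by Lemma~\ref{lem:basic}(iii).

\smallskip
In the remaining cases \(\dc\ge\delta>0\), so \(\eps>0\) and \(1<p<2\). For \(a=w^{1/p}\le1\) we use
\begin{equation}\label{eq:mom}
|\E L_w(X_1)|\le Cw^{2/p},\qquad\E L_w(X_1)^2\le Cw^{2/p}.
\end{equation}
The first bound holds because \(a\mapsto\E|X_1+a|^p\) is even and has bounded second derivative \(p(p-1)\E|X_1+a|^{p-2}\). The second follows from \(|L_w(x)|\le pa(1+|x|)^{p-1}\).

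\smallskip\noindent\emph{Case \(\delta<\dc\).}
Take the simplex \(\{w\in(0,\infty)^{d_0}:W=\eps\}\) and \(J_0=\varnothing\). Then \(\lambda_J=-2w(J)\), so (ii) holds. At a vertex, \(H=\dc>\delta\). At the barycentre, \eqref{eq:mom} shows that the mean and variance of \(\Lambda\) are \(O(d_0^{1-2/p})\). Hence \(H\le\E|\Lambda|<\delta\) for large \(d_0\).

\smallskip\noindent\emph{Case \(\delta=\dc\).}
Take \(w=(x,y,z)\) with \(z=x+y-\eps>0\) and \(x,y<\eps\), and \(J_0=\{3\}\). Then \(\lambda_J=2(z-w(J))\) and \(z<\min(x,y)\), so (ii) holds. The closure contains \((\eps,\eps,\eps)\), and it contains \((\eps-y,y,0)\) for \(0<y<\eps\).

Let \(G_w(s)=\E(1-e^{s-L_w(X_1)})_+\). If \(\Lambda'\) is the loss of all coordinates except the first, then
\[
H[w]=\E G_{w_1}(\eps-\Lambda'),\qquad\E e^{-\Lambda'}=1.
\]
The variable \(L_w(X_1)\) has full support, so \(G_w(s)\) is a strictly convex function of \(e^s\). Jensen's inequality gives \(H[(\eps,\eps,\eps)]>G_\eps(\eps)=\delta\).

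For \(w\) near \(\eps\), the density of \(L_w(X_1)\) is uniformly bounded, since \(L_w'(x)\ge c(1+|x|)^{-1}\). This density equals \(G_w''-G_w'\), and \(|G_w'|\le1\), so \(G_w''\) is uniformly bounded. Taylor's formula, \eqref{eq:mom}, and Lemma~\ref{lem:basic}(ii) give
\[
H[(\eps-y,y,0)]\le H[\eps-y]+Cy^{2/p}\le\delta-cy+Cy^{2/p}.
\]
Since \(p<2\), this is less than \(\delta\) for small \(y\).\qed

\section{Proofs for Section~\ref{sec:shape}}\label{app:laplace}

\begin{proof}[Proof of Proposition~\ref{prop:laplace}]
Write \(H^{(p)}\) for \eqref{eq:H} with shape \(p\), and \(F_p=1-\bar F_p\). Since \(b(p)\to b(\infty)\) as \(p\to\infty\) \citep[Theorem~4.1]{ZHZ26}, it suffices to compare \(p=1\) with finite \(p>1\).

Let \(T=F_1^{-1}\circ F_p\). This function is odd and equals \(-\log(2\bar F_p(x))\) for \(x\ge0\). It is convex on \([0,\infty)\), since \(\bar F_p\) is log-concave, and \(T'(0)=2c_p\ge1\). With \eqref{eq:tail}, this gives \(T(x)\ge\max(x,x^p)\) for \(x\ge0\). Since \(T'\) is even and nondecreasing in \(|x|\), we also have \(T(x)-T(x-s)\ge2T(s/2)\) for all \(x\) and \(s\ge0\). Consequently,
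\[
F_p(F_p^{-1}(y)-s)\le F_1(F_1^{-1}(y)-s'),\qquad0<y<1,\quad0\le s'\le2T(s/2).
\]
The two sides are the least type~II errors, at type~I error \(1-y\), for detecting a shift \(s\) under shape \(p\) and a shift \(s'\) under shape \(1\). By Blackwell's theorem, this ordering means that a single Markov kernel maps the first pair of distributions to the second \citep[see][]{DRS22}. Such kernels, applied coordinatewise, cannot increase \eqref{eq:H}.

Put \(a=\Delta/b(1;\Delta)\), sorted in decreasing order. Since \(H^{(1)}(a)=\delta>0\), we have \(\|a\|_1>\eps\), and so \(a_1>\eps/3\). Let \(u=(M_m(p)/M_m(1))^{1/m}\). Then \(u\le1\), because \(|T(x)|\ge|x|\). The function
\[
\log M_m(p)=\log\frac{\Gamma(1+(m+1)/p)}{(m+1)\Gamma(1+1/p)}
\]
is smooth in \(1/p\in[0,1]\). Hence \(u\ge e^{-C_m(1-1/p)}\) for some \(C_m>0\) depending only on \(m\). The kernel comparison gives
\[
H^{(p)}(ua)\ge H^{(1)}(a'),\qquad a'=\bigl(2(ua_1/2)^p,\ ua_2,\dots,ua_d\bigr).
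\]
Take \(\eps_m=6e^{3C_m}\), so that \(a_1\ge2e^{3C_m}\). Using \(\sum_{j\ge2}a_j\le2a_1\) and \(1-u\le C_m(p-1)\), we get
\[
a_1'\ge a_1\bigl(e^{-C_m}a_1/2\bigr)^{p-1}\ge a_1\bigl(1+2C_m(p-1)\bigr)\ge a_1+(1-u)\sum_{j\ge2}a_j.
\]
Thus each partial sum of \(a'\) is at least the corresponding partial sum of \(a\). Norms invariant under permutations and sign changes are monotone under this weak majorization \citep[Chapter~IV]{Bha97}. By Lemma~\ref{lem:basic}(iii), \(b(1;a')\ge b(1;a)=1\).

It follows that \(H^{(p)}(ua)\ge H^{(1)}(a')\ge\delta\), and Lemma~\ref{lem:basic}(ii) gives \(b(p;ua)\ge1\). By homogeneity, this is the inequality \(M_m(p)\,b(p;\Delta)^m\ge M_m(1)\,b(1;\Delta)^m\).
\end{proof}

\end{document}
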